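\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\eig}{eig}

\begin{document}

\title{Generalized Graphon Process: Exact Convergence Rates and Limit Laws of Graph Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized graphon processes model growing sparse graphs. Jian, Ji and Tay proved that the adjacency eigenvalues of such a process, normalized by the square root of the number of edges, converge when the degree function $D$ of the graphon has moments of all orders. We give necessary and sufficient conditions for the speed of this convergence. For every eigenvalue and every $1<p<2$, the error at time $t$ is almost surely $o(t^{1/p-1})$ if and only if $D\in L^p$. For nonzero eigenvalues of any multiplicity, a law of the iterated logarithm and a central limit theorem on the scale $t^{-1/2}$ hold if and only if $D\in L^2$. When $D\notin L^2$, we find the exact order of the error in probability and characterize the graphons that admit a limit law. That law is stable, and one random variable drives all the eigenvalues. No smoothness, rank or eigenvalue decay condition is imposed.
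\end{abstract}

\begin{IEEEkeywords}
Generalized graphons, sparse graphs, graph frequencies, convergence rates, stable laws.
\end{IEEEkeywords}

\section{Introduction}

Graph signal processing analyzes data on a network through the eigenvalues of a shift operator, called graph frequencies. Reusing a filter designed on a small graph on a larger one relies on the normalized frequencies of the two graphs being close. For dense graphs, graphon theory explains this closeness \cite{RCR}. For sparse graphs, a natural model is the generalized graphon process $(G_t)_{t\ge0}$, which is generated by a kernel $W$ on a space of possibly infinite measure \cite{CF,VR,BCCH}.

Jian, Ji and Tay \cite[Theorem 1]{JJT} proved that
\begin{equation}\label{eq:source}
\theta_j(t):=\frac{\lambda_j(G_t)}{\sqrt{2|E(G_t)|}}\longrightarrow\theta_j:=\frac{\lambda_j(W)}{\sqrt{\|W\|_1}},\qquad j\in\mathbb Z\setminus\{0\},
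\end{equation}
provided that the degree function $D(x)=\int W(x,y)\ud\mu(y)$ belongs to $L^p$ for every $p\ge1$. The later paper \cite{JiJT} showed that convergence in stretched cut distance implies convergence in operator norm. Combined with \cite[Theorem 28]{BCCH}, this gives \eqref{eq:source} almost surely for every integrable $W$. These results provide no rate, so they do not say how the accuracy of the frequencies depends on the size of the graph.

Eigenvalue fluctuations have been studied when $n$ features are sampled from a probability measure. The paper \cite{KG} proved central limit theorems for kernel matrices under conditions on the eigenvalues and eigenfunctions, and \cite{LS} treated rescaled graphons of finite rank. The paper \cite{CH} obtained Gaussian and chi-square limits for Lipschitz graphons. The paper \cite{Aal} removed the Lipschitz condition for simple nonzero eigenvalues of dense graphs. These results do not apply to a generalized graphon process, where the features have infinite total mass and $D$ may be unbounded. For this process, the asymptotics of vertex and edge counts were studied in \cite{CPR}. Stable limits for edge counts appear in other heavy-tailed models \cite{HUF}. We know of no earlier rate or limit law for \eqref{eq:source}.

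This paper makes the following contributions.
\begin{enumerate}
\item We characterize the almost sure rates in \eqref{eq:source}. For each $j$ and $1<p<2$, the rate $o(t^{1/p-1})$ is equivalent to $D\in L^p$. For $p=2$ we prove a law of the iterated logarithm with its exact constant (Theorem~\ref{thm:rates}). For $p=1$ we show that the known sufficient condition $D\in L^1$ is also necessary for \eqref{eq:source} (Proposition~\ref{prop:L1}).
\item We find the limit laws of the nonzero frequencies (Theorem~\ref{thm:laws}). If $D\in L^2$, the limits are eigenvalues of Gaussian matrices, and they are nondegenerate for every sparse process. If $D\notin L^2$, a limit law exists exactly when the truncated second moment of $D$ is regularly varying.
\item For every integrable $W$ with $D\notin L^2$, we determine the exact order of the error in probability, whether or not a limit law exists.
\end{enumerate}

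Our linearization uses sampled eigenfunctions as approximate eigenvectors, followed by a Kato--Temple type bound and a Hoeffding decomposition. The same strategy is used for simple eigenvalues of dense graphs in \cite{Aal}. The converse statements and the stable limits rest on a further fact: a vertex with a large value of $D$ changes $\lambda_j(G_t)$ by much less than it changes $\sqrt{|E(G_t)|}$.

Section~\ref{sec:model} describes the model and proves basic estimates. Section~\ref{sec:rates} establishes the almost sure rates, and Section~\ref{sec:laws} the limit laws. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notations.} The indicator of a set $A$ is $I_A$. For a compact self-adjoint operator $B$, the sequence $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ lists its positive eigenvalues, padded with zeros, and $\lambda_{-j}(B)=-\lambda_j(-B)$. The operator and Hilbert--Schmidt norms are $\|B\|$ and $\|B\|_{\rm HS}$. For a symmetric matrix $K$, the vector $\eig(K)$ lists all its eigenvalues in decreasing order. The symbol $\Rightarrow$ means convergence in law, and $O_P,o_P$ denote orders in probability. Positive constants $c,C$ may depend on $W$, $j$ and $p$, but not on time.

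\section{Generalized Graphon Process and Basic Estimates}\label{sec:model}

\subsection{The Model}

Let $(S,\mathcal S,\mu)$ be a $\sigma$-finite, atomless Borel measure space. A generalized graphon is a symmetric function $W:S\times S\to[0,1]$ in $L^2(S\times S)$. Write
\[
Tf(x)=\int W(x,y)f(y)\ud\mu(y),\qquad \lambda_j(W)=\lambda_j(T),\qquad m=\|W\|_1=\int D.
\]
Integrals without a specified measure are taken against $\mu$. Except in Proposition~\ref{prop:L1}, we assume $0<m<\infty$. After discarding a null set, $D$ is finite everywhere. For an eigenfunction $\varphi$ with eigenvalue $\lambda\ne0$, we use the version that satisfies $\varphi=T\varphi/\lambda$ everywhere.

Let $\Gamma$ be a Poisson process on $\Real_+\times S$ with intensity $\mathrm dt\otimes\mu$. A point $v=(t_v,x_v)$ is a vertex with birth time $t_v$ and feature $x_v$. Given $\Gamma$, distinct vertices $u,v$ are joined independently with probability $W(x_u,x_v)$. Let $\Gamma_t$ be the set of vertices born by time $t$, and let $A_t$ be their adjacency operator on $\ell^2(\Gamma_t)$. Deleting the isolated vertices leaves a finite graph $G_t$, with edge set $E_t$, degrees $\deg_t(v)$ and frequencies $\lambda_j(G_t)=\lambda_j(A_t)$. We set $\theta_j(t)=0$ while $E_t$ is empty.

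\subsection{Moment and Degree Estimates}

For an integrable scalar or matrix function $g$, put
\[
N_t(g)=\sum_{v\in\Gamma_t}g(x_v),\qquad M_t(g)=N_t(g)-t\int g.
\]
For scalar $g$, the process $M_t(g)$ is a centered L\'evy process with variance $t\int g^2$. For $p\ge1$, it has a finite $p$th moment if and only if $g\in L^p$ \cite[Theorem 25.3]{Sato}. We also define
\begin{align*}
Q_t(f)&=\sum_{u,v\in\Gamma_t}A_t(u,v)f(x_u)f(x_v)-2tN_t(fTf)+t^2\int fTf,\\
\rho_t(f)&=\sum_{v\in\Gamma_t}\Big(\sum_{u\in\Gamma_t}A_t(v,u)f(x_u)-tTf(x_v)\Big)^2.
\end{align*}
Martingales refer to the filtration generated by $(\Gamma_t,A_t)$.

\begin{Lemma}\label{lem:moments}
The following statements hold.
\begin{enumerate}[(a)]
\item If $f\in L^2$ or $f\equiv1$, then $Q_t(f)$ is a martingale with
\[
\E Q_t(f)^2=2t^2\iint W(x,y)f(x)^2f(y)^2<\infty,
\]
and $Q_t(f)=O(t\log t)$ almost surely.
\item If $f\in L^2$ and $\int Df^2<\infty$, then $\rho_t(f)$ is a submartingale with mean $t^2\int Df^2$.
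\item Almost surely, for all large $t$, every $v\in\Gamma_t$ with $D(x_v)>1$ satisfies
\[
tD(x_v)/3\le\deg_t(v)\le3tD(x_v).
\]
This part needs only $D<\infty$ and $\mu(D>1)<\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The kernel $W(x,y)f(x)f(y)$ lies in $L^1\cap L^2$. Given the past at time $s<t$, the double sum in $Q_t(f)$ has expected increment $2(t-s)N_s(fTf)+(t-s)^2\int fTf$. This gives the martingale property.

The variable $\E[Q_t(f)\mid\Gamma]$ is the double Wiener--It\^o integral of that kernel. Its second moment is $2t^2\iint W^2f(x)^2f(y)^2$ \cite[Chapter 12]{LP}. By the Mecke formula, the conditional variance of $Q_t(f)$ has mean $2t^2\iint W(1-W)f(x)^2f(y)^2$. Adding the two terms proves the identity. Doob's inequality gives $\Prob(\sup_{t\le2^n}|Q_t(f)|>n2^n)=O(n^{-2})$, and the Borel--Cantelli lemma applies.

(b) The features of the neighbors of a vertex inserted at $x$ form a Poisson process with intensity $tW(x,\cdot)\mu$. The corresponding bracket in $\rho_t(f)$ has mean zero and variance $t\int W(x,y)f(y)^2\ud\mu(y)$. The Mecke formula gives the stated mean. After time $s$, the bracket of each $v\in\Gamma_s$ is a martingale, and new vertices add nonnegative terms. Hence $\rho_t(f)$ is a submartingale.

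(c) An inserted vertex has a Poisson number of neighbors in $\Gamma_n$, with mean $nD(x)$. Call $v\in\Gamma_{n+1}$ bad if $D(x_v)>1$ and it has fewer than $nD(x_v)/2$ neighbors in $\Gamma_n$ or more than $2(n+1)D(x_v)$ in $\Gamma_{n+1}$. By Chernoff's bound, the expected number of bad vertices is at most $2(n+1)\mu(D>1)e^{-n/8}$. This is summable, which proves the claim for $t\in[n,n+1]$ and all large $n$.
\end{proof}

Taking $f\equiv1$ gives
\begin{equation}\label{eq:edges}
2|E_t|=mt^2+2tM_t(D)+Q_t(1).
\end{equation}
We will use the almost sure limits
\begin{equation}\label{eq:lln}
2|E_t|/t^2\to m,\qquad \lambda_j(G_t)/t\to\lambda_j(W)\quad\text{for all }j.
\end{equation}
The first follows from \eqref{eq:edges} and the strong law of large numbers. The second is then equivalent to \eqref{eq:source}, which follows from two known results and Weyl's inequality. For integrable $W$, the graphs $G_t$ converge almost surely to $W$ in stretched cut distance \cite[Theorem 28]{BCCH}. For uniformly bounded graphons, this convergence implies that the stretched integral operators converge in norm after measure-preserving relabeling \cite[Theorem 1]{JiJT}. The eigenvalues of these operators are $\theta_j(t)$ and $\theta_j$.

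If $\mu(D>0)<\infty$, then $G_t$ has $O(t)$ vertices and is dense by \eqref{eq:lln}. Thus every sparse process satisfies $\mu(D>0)=\infty$.

\section{Convergence Rates of Graph Frequencies}\label{sec:rates}

Fix $j$ and write $\lambda=\lambda_j(W)$. If $\lambda\ne0$, let $J=\{k:\lambda_k(W)=\lambda\}$ and $r=|J|$. Let $\Phi=(\varphi_k)_{k\in J}$ be a column of orthonormal eigenfunctions for $\lambda$, and define
\begin{equation}\label{eq:Psi}
\Psi=\theta_j\Big(\Phi\Phi^{\top}-\frac Dm\,\Id\Big),\qquad
\sigma_j=\sup_{z\in\Real^r,\ |z|=1}\|z^{\top}\Psi z\|_2.
\end{equation}
For a simple eigenvalue, $\sigma_j=|\theta_j|\,\|\varphi_j^2-D/m\|_2$. Let $\Delta_J(t)$ be the vector of errors $\theta_k(t)-\theta_j$, $k\in J$, arranged in decreasing order.

\begin{Theorem}\label{thm:rates}
Let $0<\|W\|_1<\infty$ and $j\in\mathbb Z\setminus\{0\}$.
\begin{enumerate}[(i)]
\item For $1<p<2$, almost surely,
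\[
\limsup_{t\to\infty}t^{1-1/p}|\theta_j(t)-\theta_j|=
\begin{cases}0,&D\in L^p,\\ \infty,&D\notin L^p.\end{cases}
\]
\item If $\lambda_j(W)\ne0$, then almost surely
\[
\limsup_{t\to\infty}\sqrt{\frac{t}{2\log\log t}}\ \max_{k\in J}|\theta_k(t)-\theta_j|=\sigma_j.
\]
The constant $\sigma_j$ is finite if and only if $D\in L^2$. It is positive if $\mu(D>0)=\infty$.
\item If $\lambda_j(W)=0$, then $D\in L^\infty$ and $\theta_j(t)=O(t^{-1/2})$ almost surely.
\end{enumerate}
\end{Theorem}

We first study vertices of large degree, then linearize the frequencies, and finally prove the theorem.

\subsection{Vertices of Large Degree}

\begin{Lemma}\label{lem:hub}
Every $f\in L^2$ satisfies $|Tf|\le\|f\|_2\sqrt D$. If $\varphi$ is a unit eigenfunction with eigenvalue $\lambda\ne0$, then $\varphi^2\le D/\lambda^2$. Moreover, $\varphi(x)^2/D(x)\to0$ uniformly as $D(x)\to\infty$ or $D(x)\downarrow0$.
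\end{Lemma}

\begin{proof}
The two inequalities follow from Cauchy--Schwarz and $W^2\le W$. Given $\varepsilon>0$, write $\varphi=g+h$ with $g\in L^1\cap L^\infty$ and $\|h\|_2\le\varepsilon$. Then
\[
|\lambda\varphi(x)|\le\min\{\|g\|_1,\ \|g\|_\infty D(x)\}+\varepsilon\sqrt{D(x)}.
\]
The first term is $o(\sqrt{D(x)})$ in both limits.
\end{proof}

In particular,
\begin{equation}\label{eq:Psisize}
\|\Psi\|\le CD,\qquad \Psi=-\frac{\theta_j}{m}D\,(\Id+o(1))\quad\text{as }D\to\infty\text{ or }D\downarrow0.
\end{equation}
The next lemma shows that no limiting frequency vanishes when the degree function is unbounded.

\begin{Lemma}\label{lem:nonzero}
If $D\notin L^\infty$, then $T$ has infinitely many positive and infinitely many negative eigenvalues.
\end{Lemma}

\begin{proof}
Fix $R>0$. We construct sets $S_k,S_k'$ of finite positive measure such that, with $f_k=I_{S_k}/\mu(S_k)$ and $g_k=I_{S_k'}$, all singular values of $B_n=(\langle f_k,Tg_l\rangle)_{k,l\le n}$ exceed $R$. Note that $0\le Tf_k\le1$, and that $\int Tf_k$ is the average of $D$ over $S_k$, which is finite.

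Suppose that $n-1$ pairs have been chosen. Take $S_0$ of finite measure with $\int_{S\setminus S_0}Tf_k\le1$ for all $k<n$. For $b>0$, let $S_n=\{D>\mu(S_0)+b\}$. Then $\int_{S\setminus S_0}Tf_n>b$, so some $S_n'\subset S\setminus S_0$ of finite measure satisfies $\langle f_n,Tg_n\rangle>b$. The other new entries are bounded independently of $b$:
\[
0\le\langle f_k,Tg_n\rangle\le1,\qquad 0\le\langle f_n,Tg_k\rangle\le\mu(S_k'),\qquad k<n.
\]
Block inversion gives $B_n^{-1}\to B_{n-1}^{-1}\oplus0$ as $b\to\infty$. A large $b$ completes the induction.

Given $n$, take $R=n\max(1,m)$. The matrix of the quadratic form of $T$ on $f_1,\dots,f_n,g_1,\dots,g_n$ has off-diagonal blocks $B_n$ and $B_n^\top$. Its diagonal blocks have entries in $[0,1]$ and $[0,m]$, so their norms are at most $R$. By Weyl's inequality, it has $n$ positive and $n$ negative eigenvalues. Hence $T$ has at least $n$ of each sign.
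\end{proof}

For $a>0$, put
\[
U(a)=\int_{\{D\le a\}}D^2,\qquad L(a)=\int_{\{D>a\}}D,\qquad W_a=W I_{\{D\le a\}\times\{D\le a\}}.
\]
We bound the effect of deleting vertices by the eigenvector mass that they carry. For the spectral radius, bounds of this type appear in \cite{LWV}.

\begin{Lemma}\label{lem:delete}
Suppose that $\lambda_j(W)\ne0$.
\begin{enumerate}[(a)]
\item As $a\to\infty$, $\lambda_j(W_a)=\lambda_j(W)+o(L(a))$.
\item For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that almost surely, for all large $t$ and all finite $H\subset\Gamma_t$,
\[
|\lambda_j(G_t)-\lambda_j(G_t-H)|\le C_\varepsilon|H|+\frac{\varepsilon}{t}\sum_{v\in H}\deg_t(v).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We treat $j>0$. For $j<0$, change the signs of the operators. Let $B$ be compact and self-adjoint on an $L^2$ space, with $\ell=\lambda_j(B)>0$ and leading orthonormal eigenvectors $u_1,\dots,u_j$. For a measurable set $H$, we claim that
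\begin{equation}\label{eq:delete}
0\le\lambda_j(B)-\lambda_j(I_{H^c}BI_{H^c})\le8\|B\|\kappa,\qquad \kappa=\sum_{k=1}^j\|u_kI_H\|_2^2.
\end{equation}
The lower bound is interlacing. The upper bound is trivial if $\kappa\ge1/2$. Otherwise, let $u$ be a unit vector in the span of $u_1,\dots,u_j$, and put $w=uI_H$. Then $\|w\|_2^2\le\kappa$. The vector $(B-\ell)u$ lies in the same span and has norm at most $\|B\|$, so $|\langle w,(B-\ell)u\rangle|\le\|B\|\kappa$. Since $\langle u,(B-\ell)u\rangle\ge0$, we obtain
\[
\langle u-w,(B-\ell)(u-w)\rangle\ge-4\|B\|\kappa,\qquad \|u-w\|_2^2\ge\tfrac12.
\]
The min--max principle proves \eqref{eq:delete}. Part (a) follows from Lemma~\ref{lem:hub} on taking $B=T$ and $H=\{D>a\}$.

For (b), fix $\eta>0$ and choose $S_0$ of finite measure such that $W$ has integral less than $\eta^2$ outside $S_0\times S_0$. Write $A_t=A'+A''$, where $A'$ contains the edges with both features in $S_0$. Apply the edge limit in \eqref{eq:lln} to $W$ and to its restriction to $S_0\times S_0$. For large $t$, it gives
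\[
\|A_t\|_{\rm HS}\le Ct,\qquad \|A''\|_{\rm HS}\le\eta t.
\]
Also, $A'$ is supported on at most $C_\eta t$ vertices.

Let $u$ be one of the first $j$ unit eigenvectors of $A_t$. Its eigenvalue $\ell$ is at least $ct$. In the decomposition $u=A'u/\ell+A''u/\ell$, the first term has $\ell^1$ norm at most $C_\eta\sqrt t$, and the second has $\ell^2$ norm at most $C\eta$. Using the eigenvalue equation once more gives
\[
|u(v)|=\frac1\ell\Big|\sum_{w}A_t(v,w)u(w)\Big|\le\frac{C_\eta\sqrt t+C\eta\sqrt{\deg_t(v)}}{t}.
\]
Here $C$ does not depend on $\eta$. Substitute this in \eqref{eq:delete} with $B=A_t$, and take $\eta$ small.
\end{proof}

\subsection{Linearization}

We need a quadratic residual bound of Kato--Temple type for a cluster of eigenvalues.

\begin{Lemma}\label{lem:perturb}
Let $B$ be compact and self-adjoint on a real Hilbert space $\mathcal H$. Suppose that its spectrum in $(\lambda-2\gamma,\lambda+2\gamma)$ consists of $r$ eigenvalues $\beta_1\ge\dots\ge\beta_r$, counted with multiplicity. Let $X:\Real^r\to\mathcal H$ be linear, and let $\Lambda$ be diagonal with $\|\Lambda-\lambda\Id\|\le\gamma$. Put
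\[
F=X^*X-\Id,\qquad K=X^*(B-\lambda)X,\qquad y=\|BX-X\Lambda\|_{\rm HS}.
\]
If $\|F\|\le1/2$, then
\[
|\beta_k-\lambda-\eig_k(K)|\le8y^2/\gamma+2\|F\|\|K\|,\qquad 1\le k\le r.
\]
\end{Lemma}

\begin{proof}
Let $P$ be the spectral projection for $\beta_1,\dots,\beta_r$, and put $Z=(\Id-P)X$. Then $BZ-Z\Lambda=(\Id-P)(BX-X\Lambda)$. The rest of the spectrum is at distance at least $\gamma$ from each $\Lambda_{kk}$. Working column by column gives $\|Z\|\le y/\gamma$, and hence $\|(B-\lambda)Z\|\le2y$. Now
\[
K=(PX)^*(B-\lambda)PX+Z^*(B-\lambda)Z,
\]
where the last term has norm at most $2y^2/\gamma$.

The map $PX$ acts between $r$-dimensional spaces, and $(PX)^*PX=\Id+F-Z^*Z$. By Ostrowski's theorem \cite[Section 4.5]{HJ}, a congruence by a square matrix multiplies each ordered eigenvalue by a number between the extreme squared singular values of that matrix. Thus the $k$th eigenvalue of the first term is $\kappa_k(\beta_k-\lambda)$, with $|\kappa_k-1|\le\|F\|+y^2/\gamma^2$. Since $|\beta_k-\lambda|\le2\gamma$, the error $e_k=|\beta_k-\lambda-\eig_k(K)|$ satisfies
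\[
e_k\le4y^2/\gamma+\|F\|(e_k+\|K\|).
\]
Rearranging proves the lemma.
\end{proof}

Let $3\gamma$ be the distance from $\lambda\ne0$ to the rest of the spectrum of $T$, including $0$. By \eqref{eq:lln}, $B=A_t/t$ satisfies the spectral hypothesis for all large $t$, with cluster $\{\lambda_k(G_t)/t:k\in J\}$. Let $X$ have rows $t^{-1/2}\Phi(x_v)^\top$, $v\in\Gamma_t$. Whenever $\Phi$ is orthonormal and $T\Phi=\Lambda\Phi$, the definitions give
\begin{equation}\label{eq:FKy}
\begin{gathered}
F=\frac{M_t(\Phi\Phi^\top)}{t},\qquad y^2=\frac1{t^3}\sum_{k\in J}\rho_t(\varphi_k),\\
K=\Lambda-\lambda\Id+\Lambda F+F\Lambda-\lambda F+\mathbf Q_t/t^2.
\end{gathered}
\end{equation}
Here $\mathbf Q_t$ is the symmetric matrix with $z^\top\mathbf Q_tz=Q_t(z^\top\Phi)$, so Lemma~\ref{lem:moments}(a) bounds its entries by polarization. In this section $\Lambda=\lambda\Id$. The general form will be applied to $W_a$ in Section~\ref{sec:laws}.

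\begin{Proposition}\label{prop:linear}
If $\lambda_j(W)\ne0$ and $D\in L^p$ for some $1<p\le2$, then almost surely
\[
t\Delta_J(t)=\eig(M_t(\Psi))+O(t^{2/p-1}\log^2t).
\]
\end{Proposition}

\begin{proof}
By right continuity, it suffices to consider rational $t$. Put $\tau=2^n$ and $a=\tau^{1/p}$. The assumption $D\in L^p$ gives
\[
\sum_n\tau\mu(D>a)<\infty,\qquad U(a)+\tau L(a)^2\le C\tau^{2/p-1}.
\]
Hence, almost surely for large $n$, no vertex of $\Gamma_\tau$ has $D(x_v)>a$.

Split $\varphi_k=f'+f''$ with $f'=\varphi_kI_{\{D\le a\}}$. For such $n$ and all $t\le\tau$,
\[
\rho_t(\varphi_k)\le2\rho_t(f')+2\tau^2N_\tau((Tf'')^2).
\]
Lemma~\ref{lem:hub} and the Hilbert--Schmidt bound give
\[
\int D(f')^2\le CU(a),\qquad \|Tf''\|_2^2\le L(a)\|f''\|_2^2\le CL(a)^2.
\]
Thus $\rho_\tau(f')$ and $\tau^2N_\tau((Tf'')^2)$ both have mean $O(\tau^{2/p+1})$. Apply the inequalities of Doob and Markov at the level $n^2\tau^{2/p+1}$. The failure probabilities are summable, so $\rho_t(\varphi_k)=O(t^{2/p+1}\log^2t)$.

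Similarly, if $|g|\le CD$, then $|M_t(g)|\le|M_t(gI_{\{D\le a\}})|+C\tau L(a)$ for large $n$ and $t\le\tau$. The martingale on the right has variance at most $C\tau U(a)$. The same argument gives $M_t(g)=O(t^{1/p}\log t)$.

Put $\delta_t=t^{2/p-2}\log^2t$. We have shown that $y^2$, $\|F\|^2$ and $(M_t(D)/t)^2$ are $O(\delta_t)$. By Lemma~\ref{lem:moments}(a), so are $\|\mathbf Q_t\|/t^2$ and $|Q_t(1)|/t^2$. Lemma~\ref{lem:perturb}, \eqref{eq:FKy} and \eqref{eq:edges} now yield
\[
\beta_k=\lambda+\eig_k(\lambda F)+O(\delta_t),\qquad
\frac{t}{\sqrt{2|E_t|}}=\frac1{\sqrt m}\Big(1-\frac{M_t(D)}{mt}\Big)+O(\delta_t).
\]
Multiplying these expansions proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\begin{proof}[Proof of (iii)]
By Lemma~\ref{lem:nonzero}, $D\le d$ almost everywhere for some constant $d$. Let $s$ be the sign of $j$, and decompose $sW=W_+-W_-$ into its positive and negative spectral parts. The kernel $W_+$ has rank less than $|j|$ and is bounded by Lemma~\ref{lem:hub}. Hence $|W_-|\le C$ almost everywhere.

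Write $W_-(x,y)=\sum_k\psi_k(x)\psi_k(y)$ in $L^2$. For every set $S_0$ of finite positive measure,
\[
\sum_k\Big(\frac1{\mu(S_0)}\int_{S_0}\psi_k\Big)^2=\frac1{\mu(S_0)^2}\iint_{S_0\times S_0}W_-\le C.
\]
Therefore $\sum_kz_k\psi_k\le\sqrt C|z|$ almost everywhere for each finitely supported rational vector $z$. It follows that $\sum_k\psi_k^2\le C$ almost everywhere. In particular, the series for $W_-$ also converges pointwise almost everywhere.

For an integer $n$, let $\Gamma'=\{v\in\Gamma_n:D(x_v)>n^{-5}\}$, so that $\E|\Gamma'|\le mn^6$. Let $A'$ be the adjacency matrix of $\Gamma'$, and put $\bar A=\E[A'\mid\Gamma]$. By the preceding paragraph, $s\bar A$ is a matrix of rank less than $|j|$, minus a positive semidefinite matrix, plus a diagonal matrix with entries at most $C$. Thus $|\lambda_j(\bar A)|\le C$.

For a vertex $v$ inserted into $\Gamma_n$, both $\deg_n(v)$ and $\sum_{u\in\Gamma_n\setminus\{v\}}W(x_v,x_u)$ have exponential moment at most $e^{(e-1)dn}$. By the Mecke formula and the Borel--Cantelli lemma, for large $n$ both are at most $2dn$ for all $v\in\Gamma'$.

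We use the following bound from \cite[Corollary 3.12 and Remark 3.13]{BvH}. Suppose that a symmetric $q\times q$ matrix has independent centered entries bounded by $1$, and that the variances in each row sum to at most $\varsigma^2$. Then its norm exceeds $C\varsigma+x$ with probability at most $qe^{-x^2/C}$, for a universal $C$. Apply this conditionally on $\Gamma$, with $x=\sqrt n$. Since $\E|\Gamma'|\le mn^6$, we obtain $\|A'-\bar A\|=O(\sqrt n)$ almost surely.

The expected number of vertices in $\Gamma_n\setminus\Gamma'$ with degree at least two is at most
\[
n\int_{\{D\le n^{-5}\}}(nD)^2\le mn^{-2}.
\]
So, for large $n$, every edge not contained in $\Gamma'$ has an endpoint of degree one. These edges form disjoint stars with at most $2dn$ edges each, and their adjacency matrix has norm at most $\sqrt{2dn}$. Weyl's inequality gives $|\lambda_j(G_n)|=O(\sqrt n)$. By interlacing, $|\lambda_j(G_t)|$ is nondecreasing in $t$. The claim follows from \eqref{eq:lln}.
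\end{proof}

\begin{proof}[Proof of (i)]
Part (iii) covers $\lambda_j(W)=0$, so assume that $\lambda_j(W)\ne0$.

Suppose first that $D\in L^p$, and let $g$ be an entry of $\Psi$. By \eqref{eq:Psisize}, $g\in L^1\cap L^p$. The Marcinkiewicz--Zygmund law gives $M_n(g)=o(n^{1/p})$ almost surely. Moreover,
\begin{equation}\label{eq:osc}
\sup_{n\le t\le n+1}|M_t(g)-M_n(g)|\le N_{n+1}(|g|)-N_n(|g|)+\|g\|_1=o(n^{1/p}),
\end{equation}
because the upper bounds are identically distributed with finite $p$th moment. Since $2/p-1<1/p$, Proposition~\ref{prop:linear} gives the required rate.

Now suppose that $D\notin L^p$. For every $R>0$,
\[
\int_1^\infty\mu(D>Rt^{1/p})\ud t=\int\big((D/R)^p-1\big)_+=\infty,
\]
while the integral over any bounded time interval $[1,t_0]$ is finite. Almost surely, there is therefore a sequence of vertices $v=(t,x)$ along which $t\to\infty$ and $D(x)/t^{1/p}\to\infty$. Put $d_v=\deg_t(v)$. By Lemma~\ref{lem:moments}(c), $d_v/t^{1+1/p}\to\infty$.

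The birth of $v$ adds $d_v$ edges. By Lemma~\ref{lem:delete}(b), it changes $\lambda_j$ by $o(d_v/t)$. Using \eqref{eq:lln} immediately before and after the birth, we obtain
\[
\theta_j(t)-\theta_j(t-)=-\Big(\frac{\theta_j}{m}+o(1)\Big)\frac{d_v}{t^2}.
\]
The absolute value of this jump, multiplied by $t^{1-1/p}$, tends to infinity. The error on at least one side of the jump is at least half its size. Hence the upper limit is infinite.
\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq:Psisize} and $D\in L^1$, for each unit vector $z$ we have $z^\top\Psi z\in L^2$ if and only if $D\in L^2$. If $\mu(D>0)=\infty$, then every set $\{0<D<\delta\}$ has positive measure, and \eqref{eq:Psisize} gives $\sigma_j>0$.

Suppose that $D\in L^2$. The Hartman--Wintner law and \eqref{eq:osc} with $p=2$ show that almost surely
\[
\limsup_{t\to\infty}\frac{|z^\top M_t(\Psi)z|}{\sqrt{2t\log\log t}}=\|z^\top\Psi z\|_2
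\]
for all $z$ in a countable dense subset of the unit sphere. For a symmetric matrix $K$, the maximum of $|z^\top Kz|$ over a finite $\delta$-net of the sphere lies between $(1-2\delta)\|K\|$ and $\|K\|$. Hence the corresponding upper limit for $\|M_t(\Psi)\|$ is $\sigma_j$. Proposition~\ref{prop:linear} with $p=2$ proves the claim.

Suppose that $D\notin L^2$. If $D\notin L^{3/2}$, then (i) shows that the upper limit is infinite. If $D\in L^{3/2}$, then the remainder in Proposition~\ref{prop:linear} is $O(t^{1/3}\log^2t)$. For a unit vector $z$, the random walk $z^\top M_n(\Psi)z$ has increments of infinite variance. By Strassen's converse theorem \cite{Str}, its absolute value divided by $\sqrt{n\log\log n}$ is almost surely unbounded. The upper limit is again infinite.
\end{proof}

\subsection{Necessity of Integrability}

A graphon in $L^2$ can generate finite graphs without being integrable. The graphs $G_t$ are almost surely finite exactly when \cite{VR}
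\begin{equation}\label{eq:finite}
D<\infty\ \text{a.e.},\qquad \mu(D>1)<\infty,\qquad \iint_{\{D\le1\}\times\{D\le1\}}W<\infty.
\end{equation}
If $\|W\|_1=\infty$, the limit in \eqref{eq:source} is read as zero.

\begin{Proposition}\label{prop:L1}
Let $W\in L^2$ be nonzero and satisfy \eqref{eq:finite}. If $\|W\|_1=\infty$, then $\limsup_{t\to\infty}\theta_1(t)\ge1/\sqrt2$ almost surely. Consequently, \eqref{eq:source} holds almost surely for all $j$ if and only if $D\in L^1$.
\end{Proposition}

\begin{proof}
List the vertices with $D>1$ in order of birth as $v_1,v_2,\dots$, and put $\xi_n=D(x_{v_n})$. The $\xi_n$ are independent and identically distributed. Their mean is infinite, since \eqref{eq:finite} and $\|W\|_1=\infty$ force $\int_{\{D>1\}}D=\infty$. For such positive variables, Kesten's theorem \cite{Kes,Rau} states that almost surely
\[
\limsup_{n\to\infty}\frac{\xi_n}{\xi_1+\dots+\xi_{n-1}}=\infty.
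\]
At its birth time $t\sim n/\mu(D>1)$, the vertex $v_n$ has degree at least $t\xi_n/3$, by Lemma~\ref{lem:moments}(c). At most $3t(\xi_1+\dots+\xi_{n-1})$ edges meet $v_1,\dots,v_{n-1}$. The edges among vertices with $D\le1$ are generated by an integrable kernel, so there are $O(t^2)$ of them. This is $O(t(\xi_1+\dots+\xi_{n-1}))$ because $\xi_i>1$. Thus $\deg_t(v_n)/|E_t|\to1$ along a subsequence. The inequality $\lambda_1(G_t)\ge\sqrt{\deg_t(v_n)}$ proves the first claim. The second follows from \eqref{eq:lln}.
\end{proof}

\section{Limit Laws of Graph Frequencies}\label{sec:laws}

Let $\mathbb G$ be the centered Gaussian process on $L^2(S)$ with $\E[\mathbb G(f)\mathbb G(g)]=\int fg$. We apply it entrywise to matrix functions.

When $D\notin L^2$, a different scale is needed. The function
\[
h(a)=\int\min(D^2/a^2,1)=U(a)/a^2+\mu(D>a)
\]
is continuous, nonincreasing and eventually strictly decreasing. It satisfies $ah(a)\to0$ by dominated convergence, and $a^2h(a)\to\infty$. For large $t$, define $a_t$ and $b_{j,t}$ by
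\begin{equation}\label{eq:scale}
t\,h(a_t)=1,\qquad b_{j,t}=\frac{\lambda_j(W_{a_t})}{\sqrt{m-2L(a_t)}}.
\end{equation}
Then $a_t/t\to0$ and $a_t/\sqrt t\to\infty$.

Let $Z_2$ be standard normal. For $1\le\alpha<2$, let $\nu_\alpha$ have density $\frac12\alpha(2-\alpha)x^{-1-\alpha}$ on $(0,\infty)$. Define the stable variable $Z_\alpha$ by
\[
\log\E e^{iuZ_\alpha}=
\begin{cases}
\int(e^{iux}-1-iux)\ud\nu_\alpha(x),&1<\alpha<2,\\
\int(e^{iux}-1-iuxI_{\{x\le1\}})\ud\nu_1(x),&\alpha=1.
\end{cases}
\]

\begin{Theorem}\label{thm:laws}
Let $0<\|W\|_1<\infty$.
\begin{enumerate}[(i)]
\item If $D\in L^2$ and $\lambda_j(W)\ne0$, then
\[
\sqrt t\,\Delta_J(t)\Rightarrow\eig(\mathbb G(\Psi)),
\]
jointly over any finite set of nonzero eigenvalues. For a simple eigenvalue the limit is $\mathcal N(0,\sigma_j^2)$. If $\mu(D>0)=\infty$, every coordinate of the limit is nondegenerate.
\item If $D\notin L^2$, then for every $j$ and every positive function $\delta_t$,
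\[
\theta_j(t)-\theta_j=O_P(\delta_t)\quad\Longleftrightarrow\quad a_t/t+L(a_t)=O(\delta_t).
\]
Moreover, no deterministic centering $c_t$ makes $\sqrt t(\theta_j(t)-c_t)$ tight.
\item Let $D\notin L^2$ and fix $j$. There are deterministic $c_t$ and $s_t>0$ for which $(\theta_j(t)-c_t)/s_t$ has a nondegenerate limit law if and only if $U$ is regularly varying at infinity with index $2-\alpha$ for some $\alpha\in[1,2]$. In that case,
\[
\frac{t}{a_t}\big(\theta_j(t)-c_{j,t}\big)\Rightarrow-\frac{\theta_j}{m}Z_\alpha,\qquad
c_{j,t}=\begin{cases}\theta_j,&1<\alpha\le2,\\ b_{j,t},&\alpha=1.\end{cases}
\]
This holds jointly over any finite set of indices $j$, with the same $Z_\alpha$.
\end{enumerate}
\end{Theorem}

\begin{proof}
If $D\in L^2$, the multivariate central limit theorem gives $M_t(\Psi)/\sqrt t\Rightarrow\mathbb G(\Psi)$, jointly over the eigenvalues considered. Proposition~\ref{prop:linear} with $p=2$ proves the convergence in (i). The support of $\mathbb G(\Psi)$ is the linear space $\{\int f\Psi:f\in L^2\}$. If $\mu(D>0)=\infty$, let $f$ be the indicator of a subset of $\{0<D<\delta\}$ of finite positive measure. For small $\delta$, \eqref{eq:Psisize} shows that $\int f\Psi$ is definite. The support also contains zero, so no ordered eigenvalue is constant on it. This proves (i).

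From now on, $D\notin L^2$. All $\lambda_k(W)$ are then nonzero by Lemma~\ref{lem:nonzero}. Write $a=a_t$ and define
\[
Y_t'=\frac{M_t(DI_{\{D\le a\}})}{a},\qquad Y_t''=\frac{N_t(DI_{\{D>a\}})}{a},\qquad Y_t=Y_t'+Y_t''.
\]
The two summands are independent. By \eqref{eq:scale}, $\E(Y_t')^2\le1$ and $\Prob(Y_t''=0)\ge e^{-1}$. The first three steps prove that
\begin{equation}\label{eq:key}
\widetilde Y_t:=-\frac{m}{\theta_j}\,\frac ta\,\big(\theta_j(t)-b_{j,t}\big)=Y_t+o_P(1)(1+|Y_t|).
\end{equation}

\emph{Step 1: deleting the vertices of large degree.} Let $H=\{v\in\Gamma_t:D(x_v)>a\}$, so that $|H|\le Y_t''$. Lemmas~\ref{lem:moments}(c) and~\ref{lem:delete}(b) give, almost surely for each $k$,
\begin{equation}\label{eq:step1}
|\lambda_k(G_t)-\lambda_k(G_t-H)|=o(1)\,aY_t''.
\end{equation}
Since $aY_t''\le N_t(D)=O(t)$, it follows that $\lambda_k(G_t-H)/t\to\lambda_k(W)$ for every $k$.

\emph{Step 2: concentration of the remaining graph.} The graph $G_t-H$ is generated at time $t$ by $W_a$. Apply Lemma~\ref{lem:perturb} and \eqref{eq:FKy} to this kernel. Take $\Lambda=\operatorname{diag}(\lambda_k(W_a))_{k\in J}$, and let $\Phi$ consist of corresponding orthonormal eigenfunctions of $W_a$. The spectral hypothesis holds for large $t$ by Step 1. Also $\Lambda\to\lambda\Id$, because $W_a\to W$ in $L^2$.

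Each component $\varphi$ of $\Phi$ satisfies $\varphi=\lambda_k(W_a)^{-1}I_{\{D\le a\}}T\varphi$. Hence $\varphi^2\le CDI_{\{D\le a\}}$. Furthermore $\|(T-\lambda)\varphi\|_2\to0$, so $\varphi$ is within $o(1)$ in $L^2$ of its projection onto the finite-dimensional $\lambda$-eigenspace of $T$. Apply the last assertion of Lemma~\ref{lem:hub} to this projection, and the first assertion to the difference. For every $\varepsilon>0$, we obtain an $R$ such that $\varphi^2\le\varepsilon D$ on $\{D>R\}$ for all large $t$. Thus
\[
\int\varphi^4\le CU(R)+\varepsilon^2U(a).
\]
Since $U(a)\to\infty$, this proves $\int\varphi^4=o(U(a))$.

Now $U(a)\le a^2/t$ by \eqref{eq:scale}. Lemma~\ref{lem:moments}, applied to $W_a$, and \eqref{eq:FKy} give
\[
\E\|F\|^2=o(a^2/t^2),\qquad \E y^2\le CU(a)/t\le Ca^2/t^2,\qquad \E\|\mathbf Q_t\|^2\le Ct^2.
\]
As $a\to\infty$ and $a/t\to0$, each of $\|F\|$, $y^2$ and $\|\mathbf Q_t\|/t^2$ is $o_P(a/t)$. Therefore
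\begin{equation}\label{eq:step2}
\lambda_j(G_t-H)/t=\lambda_j(W_a)+o_P(a/t).
\end{equation}

\emph{Step 3: the edge normalization.} By \eqref{eq:edges},
\[
2|E_t|/t^2=m-2L(a)+2aY_t/t+O_P(1/t).
\]
Apply the mean value theorem to $(\ell,e)\mapsto\ell/\sqrt e$ between the points
\[
\big(\lambda_j(G_t)/t,\ 2|E_t|/t^2\big)\quad\text{and}\quad\big(\lambda_j(W_a),\ m-2L(a)\big).
\]
Both tend to $(\lambda,m)$, where the gradient is $(m^{-1/2},-\theta_j/(2m))$. Using \eqref{eq:step1}, \eqref{eq:step2} and $Y_t''\le|Y_t|+O_P(1)$, we obtain \eqref{eq:key}.

\emph{Step 4: admissible normalizations.} Suppose that either $(Y_t-c_t)/s_t$ or $(\widetilde Y_t-c_t)/s_t$ is tight as $t\to\infty$. We claim that
\begin{equation}\label{eq:transfer}
1+|c_t|=O(s_t),\qquad \widetilde Y_t-Y_t=o_P(s_t).
\end{equation}
Chebyshev's inequality and independence give $\Prob(|Y_t|\le2)\ge3/(4e)>1/4$. By \eqref{eq:key}, also $\Prob(|\widetilde Y_t|\le3)\ge1/4$ for large $t$. Tightness therefore forces $c_t=O(1+s_t)$. Hence one of $Y_t,\widetilde Y_t$ is $O_P(1+s_t)$. By \eqref{eq:key}, both are, and their difference is $o_P(1+s_t)$.

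It remains to show that $s_t$ is bounded away from zero. If $s_t\to0$ along a sequence, then $Y_t-c_t\to0$ in probability along it. Thus $|\E e^{iuY_t}|\to1$ uniformly for $u\in[0,1]$. This contradicts
\[
-\int_0^1\log|\E e^{iuY_t}|\ud u=t\int_S\int_0^1\big(1-\cos(uD/a)\big)\ud u\ud\mu\ge c\,t\,h(a)=c.
\]
This proves \eqref{eq:transfer}.

\emph{Step 5: proof of (ii).} Lemma~\ref{lem:delete}(a) gives
\begin{equation}\label{eq:bias}
b_{j,t}-\theta_j=\big(\theta_j/m+o(1)\big)L(a).
\end{equation}
Since $\E|Y_t|\le1+tL(a)/a$, equations \eqref{eq:key} and \eqref{eq:bias} show that $\theta_j(t)-\theta_j=O_P(a/t+L(a))$. Conversely, suppose that this error is $O_P(\delta_t)$. Then $(\widetilde Y_t-c_t)/s_t$ is tight for
\[
s_t=\frac{t\delta_t}{a},\qquad c_t=\frac{m}{\theta_j}\,\frac ta\,(b_{j,t}-\theta_j)\sim\frac{tL(a)}{a}.
\]
By \eqref{eq:transfer}, $a/t+L(a)=O(\delta_t)$. Finally, tightness of $\theta_j(t)$ on the scale $t^{-1/2}$, with any centering, would correspond to $s_t=\sqrt t/a\to0$. This is excluded by \eqref{eq:transfer}.

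\emph{Step 6: proof of (iii).} Suppose that an affine normalization of $\theta_j(t)$ has a nondegenerate limit. By \eqref{eq:transfer}, so does an affine normalization of $N_t(D)$, with scale at least $ca_t$. Let $\xi_1,\xi_2,\dots$ be the values of $D$ at the successive vertices with $D>1$. They are independent and identically distributed, have finite mean, and are independent of the birth times. The number born by time $t$ is Poisson with mean $t\mu(D>1)$. Since $U(1)<\infty$,
\[
N_t(D)=\sum_{i\le t\mu(D>1)}\xi_i+t\int_{\{D\le1\}}D+O_P(\sqrt t).
\]
The last term is $o_P(a_t)$, so $\xi_1$ belongs to a domain of attraction. By \cite[Section XVII.5, Theorem 2]{Fel}, its truncated second moment is regularly varying with index $2-\alpha$ for some $\alpha\in(0,2]$. The same then holds for $U$. Since $U(a)=o(a)$, we have $\alpha\ge1$.

Conversely, let $U$ be regularly varying with index $2-\alpha$, where $\alpha\in[1,2]$. Karamata's theorem \cite[Section VIII.9]{Fel} gives
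\begin{equation}\label{eq:karamata}
\frac{a^2\mu(D>a)}{U(a)}\to\frac{2-\alpha}{\alpha},\qquad\text{and}\qquad
\frac{aL(a)}{U(a)}\to\frac{2-\alpha}{\alpha-1}\quad\text{if }\alpha>1.
\end{equation}
Together with \eqref{eq:scale}, this implies, for every $x>0$,
\[
\frac{tU(ax)}{a^2}\to\frac\alpha2x^{2-\alpha},\qquad t\mu(D>ax)\to\frac{2-\alpha}{2}x^{-\alpha}.
\]
The left sides are the truncated second moment and the tail of the L\'evy measure $\pi_t$ of $Y_t$. Consequently,
\[
\log\E e^{iuY_t}=\int(e^{iux}-1-iuxI_{\{x\le1\}})\ud\pi_t(x)
\]
converges to $-u^2/2$ if $\alpha=2$, and to the same integral against $\nu_\alpha$ if $\alpha<2$. In particular $Y_t$ is tight, and \eqref{eq:key} gives $\widetilde Y_t=Y_t+o_P(1)$. This proves the assertion for $\alpha=1$.

For $\alpha>1$, \eqref{eq:karamata} gives
\[
\frac{tL(a)}{a}\to\frac{\alpha(2-\alpha)}{2(\alpha-1)}.
\]
This limit is $\int_1^\infty x\ud\nu_\alpha(x)$ if $\alpha<2$, and zero if $\alpha=2$. Hence $Y_t-tL(a)/a\Rightarrow Z_\alpha$. By \eqref{eq:key} and \eqref{eq:bias},
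\[
\frac ta\big(\theta_j(t)-\theta_j\big)=-\frac{\theta_j}{m}\Big(Y_t-\frac{tL(a)}{a}\Big)+o_P(1).
\]
In all cases $Y_t$ does not depend on $j$, so the convergence is joint.
\end{proof}

When $D\in L^2$, each frequency has its own fluctuation, determined by its eigenfunctions through \eqref{eq:Psi}. In the stable regime, the leading fluctuation comes entirely from the edge count, and all frequencies have the same relative error to first order.

\section{Examples}\label{sec:examples}

In each example, $S=\Real_+$ with Lebesgue measure.

\begin{Example}
Let $W(x,y)=e^{-x-y}$, which satisfies the hypothesis of \cite[Theorem 1]{JJT}. Then $m=1$, $D(x)=e^{-x}$, $\lambda_1(W)=1/2$ and $\varphi_1(x)=\sqrt2e^{-x}$. Thus
\[
\sigma_1^2=\frac14\int_0^\infty(2e^{-2x}-e^{-x})^2\ud x=\frac1{24},
\]
and $\sqrt t(\theta_1(t)-1/2)\Rightarrow\mathcal N(0,1/24)$. Every other normalized frequency is almost surely $O(t^{-1/2})$.
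\end{Example}

\begin{Example}
For $\alpha>1$, let $W$ be the indicator of $\{(x,y):x^\alpha y\le1,\ xy^\alpha\le1\}$. Then
\[
D(x)=\min(x^{-1/\alpha},x^{-\alpha}),\qquad m=\frac{\alpha+1}{\alpha-1},\qquad \mu(D>a)=a^{-\alpha}\quad(a\ge1).
\]
The hypothesis of \cite[Theorem 1]{JJT} fails for every $\alpha$. By Lemma~\ref{lem:nonzero}, all limiting frequencies are nonzero, so Theorem~\ref{thm:laws} applies to every $j$.
\begin{itemize}
\item If $\alpha>2$, the error has order $t^{-1/2}$, or equivalently $|E_t|^{-1/4}$, in probability.
\item If $\alpha=2$, then $a_t\sim\sqrt{t\log t}$, and the error multiplied by $\sqrt{t/\log t}$ converges to $\mathcal N(0,\theta_j^2/m^2)$.
\item If $1<\alpha<2$, then $a_t\sim(2t/(2-\alpha))^{1/\alpha}$. The error has order $|E_t|^{-(\alpha-1)/(2\alpha)}$ in probability and an $\alpha$-stable limit.
\end{itemize}
\end{Example}

\begin{Example}
For $W=I_{[0,1]^2}$, the graph $G_t$ is complete on $n\sim t$ vertices. Here $\theta_1(t)=\sqrt{1-1/n}$ and $\sigma_1=0$. Thus the condition $\mu(D>0)=\infty$ cannot be dropped from the nondegeneracy statements.
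\end{Example}

\section{Conclusion}\label{sec:conclusion}

The integrability of the degree function determines how fast the graph frequencies of a generalized graphon process converge. The first moment is equivalent to \eqref{eq:source}, the $p$th moment for $1<p<2$ to the almost sure rate $o(t^{1/p-1})$, and the second moment to an error $O_P(t^{-1/2})$. Without the second moment, the edge count governs the error and every limit law is stable. We have not identified limit laws for frequencies whose limit is zero, or the finer fluctuations of dense processes whose Gaussian limit vanishes. Another remaining problem is to derive matching rates for graph filters.

\end{document}
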